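# Risk Deviance of SVMs with Offset: A Short Proof without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the risk deviance bound of Hush, Scovel and Steinwart for support vector machines (SVMs) with offset, with its original constants and for all values of the parameters. The only result we quote is the bounded differences inequality. The proof also removes a logarithmic factor from the bound and allows the offset to be any real number.

**Keywords** Support vector machines · Offset · Generalization

## 1 Introduction

Bousquet and Elisseeff (2002) used algorithmic stability to bound the difference between the true and empirical risk of the SVM without offset. Hush, Scovel and Steinwart (2007, Theorem 2.8) obtained a comparable bound when the offset is chosen from the data by an arbitrary, possibly unstable, rule. All the other theorems and lemmas of their paper lead to this one, and theirs is the only proof of it that we know. It adapts two theorems of Bousquet and Elisseeff to treat each fixed offset, and uses subdifferential calculus to show that the solution is Hölder continuous in the offset. It then estimates covering numbers for the resulting pseudometric and takes a union bound over a net. Sharper stability bounds are now available (Bousquet et al. 2020; Nguyen-Cung and Nguyen 2026), but they replace only the fixed-offset step.

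In this paper we show that none of these steps is needed. Comparing the solution with the zero function bounds its norm *independently of the offset*. Since the clipped loss is constant outside a bounded interval, the offset can then be truncated without changing any value of the loss. This leaves one fixed class of functions, whose Rademacher average produces exactly the constant in the exponent of the original bound. We use Rademacher averages in the manner of Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002), and prove the little that we need about them. Section 2 states the results, Sect. 3 proves them, and Sect. 4 discusses the origin and scope of the ingredients.

## 2 Results

Let $P$ be a probability measure on $Z:=X\times\{-1,1\}$, with points $z=(x,y)$, and let $T=(z_1,\dots,z_n)$ have law $P^n$. For a loss $L$ and a function $f:X\to\mathbb R$ write

$$\mathcal R_{L,P}(f):=\mathbb E_{z\sim P}L(f,z),\qquad \mathcal R_{L,T}(f):=\frac1n\sum_{i=1}^nL(f,z_i).$$

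Fix $\gamma>0$. The hinge loss and the $\gamma$-clipped loss are

$$L_{\rm hinge}(f,z):=\max\{0,1-yf(x)\},\qquad L_\gamma(f,z):=\min\bigl\{1,\max\{0,1-yf(x)/\gamma\}\bigr\}.$$

As functions of $f(x)$ they are Lipschitz with constants $1$ and $1/\gamma$. We wish to bound the risk deviance

$$D_T(f):=\mathcal R_{L_\gamma,P}(f)-\mathcal R_{L_\gamma,T}(f).$$

Let $H$ be a reproducing kernel Hilbert space on $X$ whose kernel $k$ is measurable and satisfies $K:=\sup_x\sqrt{k(x,x)}<\infty$. Then $\|h\|_\infty\le K\|h\|_H$ for all $h\in H$. For $\lambda>0$ the SVM criterion is

$$\mathcal R_{T,\lambda}(b,h):=\lambda\|h\|_H^2+\mathcal R_{L_{\rm hinge},T}(b+h),\qquad b\in\mathbb R,\ h\in H.$$

The algorithms of Hush et al. (2007) choose an offset $b_T$ and return $f_T=b_T+h_T$, where $h_T$ minimizes $\mathcal R_{T,\lambda}(b_T,\cdot)$ over $H$. We use only the consequence

$$\mathcal R_{T,\lambda}(b_T,h_T)\le\mathcal R_{T,\lambda}(b_T,0).\tag{1}$$

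Throughout we abbreviate

$$\kappa:=\lambda^{-1/2}K,\qquad c:=\frac{2K^2}{\lambda\gamma}+1=\frac{2\kappa^2+\gamma}{\gamma}.$$

Our first theorem places no restriction on the offset.

**Theorem 2.1** *Let $T\mapsto f_T=b_T+h_T$, with $b_T\in\mathbb R$ and $h_T\in H$, be a learning algorithm satisfying (1). Then for all $t\ge0$ we have*

$$P^n\Bigl(T\in Z^n:|D_T(f_T)|>\frac{2c+t}{\sqrt n}\Bigr)\le2e^{-2t^2}.\tag{2}$$

A comparison of constants then gives the theorem we set out to prove.

**Theorem 2.2** (Hush et al. 2007, Theorem 2.8) *Let $b_T$ be chosen by any rule subject to $|b_T|\le1+\lambda^{-1/2}K$. Let $h_T$ minimize $\mathcal R_{T,\lambda}(b_T,\cdot)$, or merely satisfy (1), and put $f_T=b_T+h_T$. Then for all $\gamma>0$ and $\epsilon>0$ we have*

$$P^n\Bigl(T\in Z^n:|D_T(f_T)|>\epsilon+\frac{K^2}{\lambda\gamma n}\Bigr)\le\Bigl(\frac{64(\lambda^{-1/2}K+\sqrt2)^3}{\gamma^2\epsilon^2}+1\Bigr)\exp\Biggl(-\frac{n\epsilon^2}{2\bigl(\frac{2K^2}{\lambda\gamma}+1\bigr)^2}\Biggr).\tag{3}$$

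*The inequality remains true when the term $K^2/(\lambda\gamma n)$ is deleted.*

*Remark 2.3* By (2), for $0<\delta<1$ we have, with probability at least $1-\delta$,

$$|D_T(f_T)|\le\frac{2c}{\sqrt n}+\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

The corresponding bound in Remark 2.9 of Hush et al. (2007), for $\delta\le e^{-1}$, is

$$\frac{\kappa^2}{\gamma n}+\frac{\sqrt2\,c}{\sqrt n}\sqrt{\ln\Bigl(\frac{32n(\kappa+\sqrt2)^3}{\gamma^2c^2}+1\Bigr)+\ln\frac1\delta}.$$

Thus the factor $\sqrt{\ln n}$ disappears, and the confidence term no longer depends on $K$, $\lambda$ or $\gamma$.

*Remark 2.4* Hush et al. (2007) reach (3) through two abstract statements, which we bypass rather than reprove. Their Theorem 2.4 is the union bound over a net. Their Theorem 2.6 inserts the Bousquet–Elisseeff bound into it, and as printed lacks the factor $2$ that accounts for the two tails. Indeed, for a constant algorithm and a one-point parameter space it would give $P^n(|D_T(f_T)|>\epsilon)\le e^{-n\epsilon^2/2}<1$. However, if $f_T\equiv\gamma$, the labels are equally likely and $n$ is odd, then $|D_T(f_T)|\ge1/(2n)$ for every $T$. Our proof counts both tails and shows that (3) itself needs no correction.

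## 3 Proofs

We quote the bounded differences inequality (McDiarmid 1989), which also underlies the original proof. If a measurable function $\Phi:Z^n\to\mathbb R$ changes by at most $1$ whenever one of its arguments is changed, then

$$P^n\bigl(\Phi>\mathbb E\Phi+t\sqrt n\bigr)\le e^{-2t^2},\qquad t\ge0.\tag{4}$$

Below, $\sigma,\sigma_1,\dots,\sigma_n$ are uniform random signs, independent of each other and of the data. The routine check that our suprema are measurable is at the end of the section.

We first show how to replace one centered loss term by one linear term. The lemma merges the usual symmetrization with the coordinatewise proof of the contraction principle (Ledoux and Talagrand 1991; Meir and Zhang 2003).

**Lemma 3.1** *Let $F$ be a nonempty, uniformly bounded set of functions on $X$ and let $\Psi:F\to\mathbb R$ be bounded. Let $\ell$ be $L_\gamma$ or $-L_\gamma$, and put $\xi(f,z):=\mathcal R_{\ell,P}(f)-\ell(f,z)$. Then, for $z=(x,y)\sim P$,*

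$$\mathbb E\sup_{f\in F}\bigl[\Psi(f)+\xi(f,z)\bigr]\le\mathbb E\sup_{f\in F}\Bigl[\Psi(f)+\frac2\gamma\,\sigma f(x)\Bigr].\tag{5}$$

*Proof* Let $z'=(x',y')$ be an independent copy of $z$. By Jensen's inequality, the left side of (5) is at most $\mathbb E\sup_f[\Psi(f)+\ell(f,z')-\ell(f,z)]$. This quantity is unchanged when $z$ and $z'$ are exchanged. Adding the two versions, twice the left side is at most

$$\begin{aligned}
&\mathbb E\sup_{f,g\in F}\bigl[\Psi(f)+\Psi(g)+\ell(f,z')-\ell(g,z')+\ell(g,z)-\ell(f,z)\bigr]\\
&\quad\le\mathbb E\sup_{f,g\in F}\Bigl[\Psi(f)+\Psi(g)+\frac1\gamma|f(x')-g(x')|+\frac1\gamma|f(x)-g(x)|\Bigr]\\
&\quad\le\mathbb E\sup_{f,g\in F}\Bigl[\Psi(f)+\Psi(g)+\frac2\gamma|f(x)-g(x)|\Bigr].
\end{aligned}$$

The last step holds because the middle bracket is the average of the last bracket at $x$ and at $x'$, and these points have the same law. By symmetry in $f$ and $g$, the final absolute value may be dropped. The supremum then splits as

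$$\sup_f\Bigl[\Psi(f)+\frac2\gamma f(x)\Bigr]+\sup_g\Bigl[\Psi(g)-\frac2\gamma g(x)\Bigr],$$

whose expectation is twice the right side of (5). □

*Proof of Theorem 2.1* The hinge loss is $1$-Lipschitz and nonnegative, so (1) gives

$$\lambda\|h_T\|_H^2\le\mathcal R_{L_{\rm hinge},T}(b_T)-\mathcal R_{L_{\rm hinge},T}(b_T+h_T)\le\min\bigl\{K\|h_T\|_H,\ 1+|b_T|\bigr\}.\tag{6}$$

Hence $\|h_T\|_H\le K/\lambda$ and $\|h_T\|_\infty\le\kappa^2$, whatever the offset.

Put $B:=\gamma+\kappa^2$. If $b_T>B$, then $b_T+h_T$ and $B+h_T$ are both at least $\gamma$ everywhere, so they have the same clipped loss at every $z$. The case $b_T<-B$ is symmetric. Consequently $|D_T(f_T)|\le\sup_{f\in F}|D_T(f)|$, where

$$F:=\{b+h:\ |b|\le B,\ \|h\|_H\le K/\lambda\}.$$

For either choice of $\ell=\pm L_\gamma$ define

$$\Phi(T):=\sup_{f\in F}\sum_{i=1}^n\xi(f,z_i)=n\sup_{f\in F}\bigl(\pm D_T(f)\bigr).$$

For $i=1,\dots,n$ in turn, use Lemma 3.1 to replace $\xi(f,z_i)$ by $\frac2\gamma\sigma_if(x_i)$. At each step we condition on $(z_j,\sigma_j)_{j\ne i}$ and take $\Psi$ to be the sum of the other $n-1$ current terms. With the reproducing property we obtain

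$$\begin{aligned}
\mathbb E\Phi&\le\frac2\gamma\,\mathbb E\sup_{f\in F}\sum_{i=1}^n\sigma_if(x_i)
=\frac2\gamma\Bigl(B\,\mathbb E\Bigl|\sum_{i=1}^n\sigma_i\Bigr|+\frac K\lambda\,\mathbb E\Bigl\|\sum_{i=1}^n\sigma_ik(x_i,\cdot)\Bigr\|_H\Bigr)\\
&\le\frac2\gamma(B+\kappa^2)\sqrt n=2c\sqrt n,
\end{aligned}$$

because the two sums have second moments $n$ and $n\,\mathbb Ek(x,x)\le nK^2$.

Since $0\le L_\gamma\le1$, changing one $z_i$ changes $\Phi$ by at most $1$. Thus (4) gives $P^n(\Phi>(2c+t)\sqrt n)\le e^{-2t^2}$. Adding the bounds for the two choices of $\ell$ proves (2). □

*Proof of Theorem 2.2* Let $E:=\{T\in Z^n:|D_T(f_T)|>\epsilon\}$, and put $s:=\epsilon\sqrt n/c$ and $t:=\max\{s-2,0\}$. Then $P^n(E)\le2e^{-2t^2}$. This is trivial when $t=0$, and otherwise follows from (2) because $\epsilon\sqrt n=2c+ct\ge2c+t$. Since $s^2\le(2+t)^2\le\frac{16}3+4t^2$, we obtain

$$P^n(E)\le2e^{8/3}e^{-s^2/2}\le29\,e^{-n\epsilon^2/(2c^2)}.$$

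It remains to show that the factor in front of the exponential in (3) is at least $29$ whenever $E$ is nonempty. Let $T\in E$. All values of $L_\gamma(f_T,\cdot)$ lie in $[1-\|f_T\|_\infty/\gamma,\,1]$, so $\epsilon<|D_T(f_T)|\le\|f_T\|_\infty/\gamma$. From $|b_T|\le1+\kappa$ and the second bound in (6) we conclude that

$$\gamma^2\epsilon^2<2b_T^2+2K^2\|h_T\|_H^2\le2(1+\kappa)^2+2\kappa^2(2+\kappa)\le2(1+\kappa)^3.$$

The factor therefore exceeds $64/2+1=33$. □

*Measurability.* If $H$ is separable, every supremum in our application of Lemma 3.1 can be taken over a countable dense set. In general, the natural map $H\to L_2(P)$ is Hilbert–Schmidt, since $\sum_je_j(x)^2\le K^2$ for every orthonormal system $(e_j)$. Hence the orthogonal complement $H_0$ of its null space is separable.

Each expression that we maximize depends on $h$ continuously, and only through its class in $L_2(P)$ and its values at finitely many sample points $x_i$. Projecting $h$ onto $H_0+\operatorname{span}\{k(x_i,\cdot)\}$ preserves these data and does not increase the norm. We may therefore restrict $b$ to the rationals, and $h$ to rational combinations of the $k(x_i,\cdot)$ and of a fixed orthonormal basis of $H_0$. The norm constraint on each combination is measurable in the sample, so we are left with a countable supremum of measurable functions.

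## 4 Discussion

The ingredients of the proof are known separately. The bound $\|h\|_H\le K/\lambda$ for $1$-Lipschitz losses is familiar from work on the robustness of SVMs without offset (Christmann et al. 2009). Restricting a threshold to the range of the linear part is an old device in margin bounds (Shawe-Taylor et al. 1998), and Li et al. (2026, Lemma 8) clip biases before estimating Rademacher averages of ReLU networks. Liu et al. (2017) connect stability with Rademacher averages of a ball, but use stability to find the ball.

Our contribution is the observation that the norm bound and the truncation together yield (3). Both matter. The standard Rademacher estimate for the obvious class $|b|\le1+\kappa$, $\lambda\|h\|_H^2\le2+\kappa$ is

$$\frac{2(1+\kappa)}{\gamma\sqrt n}+\frac{2\kappa\sqrt{2+\kappa}}{\gamma\sqrt n}.$$

When $\kappa^2=\gamma\to0$, both terms grow like powers of $1/\gamma$, whereas $c=3$. That estimate therefore does not imply (3).

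The proof of Theorem 2.1 uses nothing about the algorithm except $\|h_T\|_H\le K/\lambda$. It thus applies to any $1$-Lipschitz training loss, convex or not, and to any descent method started at $h=0$ with the offset held fixed. It also applies when the offset is replaced after training, for example to minimize the classification error. It does rely on the Hilbert space structure of the model, and we make no claim about stable algorithms in general.
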